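# Convex sets on which variational inequalities with uniform P-functions are always solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variational inequality with a uniform P-function has a solution whenever its feasible set is a rectangle. We determine all closed convex sets in $R^n$ with this property, for continuous uniform P-functions defined on the whole space. They are the sets containing no path along which the largest distance from zero to a coordinate slice tends to infinity. The solution set is always nonempty and compact if and only if the feasible set is the sum of a compact convex set and a rectangular cone. These two classes of sets coincide in the plane and among semialgebraic sets, but they differ in $R^3$. For block P-functions, we show that the path condition is still sufficient, and that it is necessary when the feasible set is semialgebraic.

*Keywords:* Variational inequality; Uniform P-function; Exceptional family; Extended rectangular set; Recession cone; Motzkin decomposition

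## 1. Introduction

Throughout the paper, $K$ is a nonempty closed convex set in $R^n$, with recession cone $0^+K$ and normal cones $\mathcal N_K(x)$. For a continuous map $f:R^n\to R^n$, the variational inequality VI$(K,f)$ asks for a point $x^*\in K$ with

$$f(x^*)^{\mathrm T}(x-x^*)\ge 0\quad\text{for all }x\in K.$$

Fix a partition $R^n=R^{n_1}\times\cdots\times R^{n_m}$, and write $x_i$ and $f_i$ for the blocks of $x$ and $f$. We call $f$ a *uniform P-function* if it is continuous and, for some $\mu>0$,

$$\max_{1\le i\le m}(x_i-y_i)^{\mathrm T}(f_i(x)-f_i(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y\in R^n. \tag{1}$$

The classical notion is the *coordinatewise case*, where every $n_i=1$. A *product set* is a Cartesian product of subsets of the spaces $R^{n_i}$. In the coordinatewise case, the closed convex product sets are the rectangles. By a *rectangular cone* we mean a product of factors $\{0\}$, $[0,\infty)$, $(-\infty,0]$ and $R$.

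On a product set, every uniform P-function has exactly one solution. This goes back to Moré [11] in the coordinatewise case and to Pang [12] for blocks; see [4, Proposition 3.5.10]. It is a standard tool for Nash games with unbounded strategy sets [13]. Moré also proved an existence theorem on rectangular cones for homogeneous maps of P-type. Zhao [16] extended it to rectangles, and introduced "extended rectangular sets" in order to go beyond them.

Later results allow general convex sets, but impose further conditions on the map. Gowda and Sossa [6] and Ma et al. [9] assume that $f$ has a homogeneous leading term, and study that term on $0^+K$. Arefizadeh and Nedić [1] assume that the normal map of the problem is coercive and that its generalized Jacobian satisfies a nondegeneracy condition.

Under Slater's condition, the extended rectangular sets of [16] are in fact rectangles (Remark 4.1). This suggests a question that, to our knowledge, has not been considered: *on exactly which convex sets does condition (1) alone guarantee a solution?* We answer it completely in the coordinatewise case. The answer uses the slices of $K$ obtained by fixing all variables but one. An *escape path* is a path in $K$ along which the most distant slice recedes to infinity (Definition 2.1). The coordinatewise results are as follows.

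| Property of VI$(K,f)$ | Equivalent condition on $K$ |
|---|---|
| Exactly one solution for every uniform P-function | $K$ is a rectangle |
| A nonempty compact solution set for every uniform P-function | $K$ is a compact convex set plus a rectangular cone |
| A solution for every uniform P-function | $K$ has no escape path |
| A solution for every Lipschitz uniform P-function | $0^+K$ is a rectangular cone |

The two middle rows are the main results (Corollary 3.1 and Theorem 3.1). The outer rows are more elementary and are proved in Section 4. The four classes are distinct in $R^3$.

For an arbitrary partition, we obtain analogues of the first, second and fourth rows for all $K$, and of the third row for semialgebraic $K$. In that setting, the slices are the players' feasible sets in a game with shared constraint $K$.

## 2. Slices and existence for VI(K, f)

The partition is arbitrary unless we say otherwise. We write $(z,x_{-i})$ for the vector obtained from $x$ by replacing its $i$th block with $z$.

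**Definition 2.1.** For $x\in K$, let

$$\delta_i(x)=\min\{\|z\|:(z,x_{-i})\in K\},\qquad \delta(x)=\max_{1\le i\le m}\delta_i(x).$$

An *escape path* is a continuous map $\gamma:[0,\infty)\to K$ such that $\delta(\gamma(t))\to\infty$ as $t\to\infty$.

Since $K$ is closed, the functions $\delta_i$ and $\delta$ are lower semicontinuous on $K$. Also $\delta(x)\le\|x\|$, and $\delta$ is constant if $K$ is a product set.

For a continuous map $f$, let $E(f)$ be the set of points $x\in K$ such that

$$-sf(x)-(1-s)x\in\mathcal N_K(x)\quad\text{for some }s\in[0,1]. \tag{2}$$

This set contains all solutions of VI$(K,f)$. Its unbounded sequences are a variant of the exceptional families of [7,14,16]. A sequence will not be enough for us, so we use the standard connected form of the alternative theorem.

**Lemma 2.1.** *If $f$ is continuous and* VI$(K,f)$ *has no solution, then $E(f)$ contains a closed, connected, unbounded set.*

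**Proof.** Let $\Pi_K$ be the projection onto $K$, and put $H(x,s)=x-\Pi_K(s(x-f(x)))$. The zeros of $H$ in $R^n\times[0,1]$ are the pairs with $x\in K$ that satisfy (2). Moreover, $H(x,0)=x-x^0$, where $x^0=\Pi_K(0)$.

For any continuous homotopy starting from $x-x^0$, the Leray–Schauder continuation theorem [8,10] states that the component of the zero set containing $(x^0,0)$ is unbounded or meets $R^n\times\{1\}$. The second case would give a solution. The projection of this component to $R^n$ is therefore connected and unbounded, and it is closed because $[0,1]$ is compact. □

The next estimate compares $x$ with a point whose large blocks have been replaced by bounded ones. This device is familiar in the theory of $P_0$-functions, see for example [3]. Here the replacements are taken from the slices.

**Lemma 2.2.** *Let $f$ be a uniform P-function with constant $\mu$. If $x\in E(f)$ and $\delta(x)\le\rho$, then*

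$$\|x\|\le\rho\sqrt m+\mu^{-1}\max\{\|f(z)\|:\|z\|\le\rho\sqrt m\}.$$

**Proof.** Define $z$ as follows. If $\|x_i\|\le\rho$, let $z_i=x_i$. Otherwise choose $z_i$ with $\|z_i\|\le\rho$ and $(z_i,x_{-i})\in K$. In the latter case, (2) gives

$$(sf_i(x)+(1-s)x_i)^{\mathrm T}(x_i-z_i)\le0,$$

while $x_i^{\mathrm T}(x_i-z_i)>0$. Hence $f_i(x)^{\mathrm T}(x_i-z_i)\le0$ in both cases. By (1),

$$\mu\|x-z\|^2\le\max_i\,\bigl(-f_i(z)^{\mathrm T}(x_i-z_i)\bigr)\le\|f(z)\|\,\|x-z\|.$$

Since $\|z\|\le\rho\sqrt m$, the estimate follows. □

**Theorem 2.1.** *If $K$ has no escape path, then* VI$(K,f)$ *has a solution for every uniform P-function $f$. If $\delta$ is bounded on $K$, then the solution set is nonempty and compact.*

**Proof.** Suppose that there is no solution, and let $\Gamma\subset E(f)$ be the set given by Lemma 2.1. By Lemma 2.2, $\delta(x)\to\infty$ as $\|x\|\to\infty$ in $\Gamma$.

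For each $x\in\Gamma$, lower semicontinuity gives an open ball $B_x$, with centre $x$ and radius at most one, such that $\delta>\delta(x)-1$ on $K\cap B_x$. Cover each compact set $\{x\in\Gamma:k\le\|x\|\le k+1\}$, $k=0,1,\dots$, by finitely many of these balls with centres in that set.

Form a graph on the chosen centres, joining $x$ and $y$ when $K\cap B_x\cap B_y\ne\emptyset$. This graph is infinite because $\Gamma$ is unbounded, and connected because $\Gamma$ is connected. A bounded set contains only finitely many centres, so every vertex has finite degree. By König's lemma, there is an infinite sequence $x^1,x^2,\dots$ of distinct vertices in which consecutive terms are adjacent. Then $\|x^k\|\to\infty$, and so $\delta(x^k)\to\infty$.

Join $x^k$ to $x^{k+1}$ by two segments through a point of $K\cap B_{x^k}\cap B_{x^{k+1}}$. These segments lie in $K$, and on them $\delta>\min\{\delta(x^k),\delta(x^{k+1})\}-1$. Together they form an escape path. This proves the first assertion.

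If $\delta$ is bounded, there is no escape path. The solution set is closed by continuity and bounded by Lemma 2.2. □

The path condition cannot be replaced by the requirement that $0^+K$ be rectangular.

**Example 2.1.** In the coordinatewise case, let $K=\{x\in R^2:x_2\ge x_1^2\}$ and

$$f(x)=\bigl((x_1-x_2)^3+(x_1-x_2)-55,\ x_2\bigr).$$

Then $0^+K=\{0\}\times[0,\infty)$, and $t\mapsto(t,t^2)$ is an escape path.

To check (1), put $v=x-y$. If $|v_2|\ge|v_1|/2$, the second product in (1) is at least $\|v\|^2/5$. Otherwise $v_1-v_2$ has the sign of $v_1$, and the first product is at least $v_1^2/2\ge2\|v\|^2/5$.

The map $f$ has no zero in the interior of $K$. A solution $(t,t^2)$ on the boundary would satisfy

$$(1,2t)f(t,t^2)=(t-t^2)^3+(t-t^2)+2t^3-55=0.$$

This expression is negative for $t\le3$ because $t-t^2\le1/4$, and for $t>3$ because $t-t^2\le-2t$. Hence VI$(K,f)$ has no solution.

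## 3. Escape paths and nonexistence

We now construct uniform P-functions without solutions. When the recession cone is not a product set, an affine map suffices.

**Lemma 3.1.** (a) *If $v,w\in R^n$ and $v_i^{\mathrm T}w_i>0$ for some $i$, then there is a matrix $M$ with $Mv=w$ such that both $M$ and $M^{\mathrm T}$ define uniform P-functions.*

(b) *If $0^+K$ is not a product set, then* VI$(K,f)$ *has no solution for some affine uniform P-function $f$.*

**Proof.** (a) Define

$$(Mx)_i=x_i-\frac{v_i^{\mathrm T}x_i}{\|v_i\|^2}v_i+\frac{w_i^{\mathrm T}x_i}{w_i^{\mathrm T}v_i}w_i,\qquad (Mx)_j=x_j+\frac{v_i^{\mathrm T}x_i}{\|v_i\|^2}(w_j-v_j)\quad(j\ne i).$$

Then $Mv=w$. In a suitable order of the blocks, each of $M$ and $M^{\mathrm T}$ is block lower triangular with positive definite diagonal blocks. For such a matrix $L$, the first nonzero block $x_j$ of a vector $x\ne0$ satisfies $x_j^{\mathrm T}(Lx)_j>0$. Compactness of the unit sphere gives (1).

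(b) There are $r\in0^+K$ and $i$ such that $\tilde r=(r_i,0_{-i})\notin0^+K$. Fix $x^0\in K$ and $t>0$ with $x^0+t\tilde r\notin K$. Strict separation gives a vector $w$ with

$$\sup_{x\in K}w^{\mathrm T}x<w^{\mathrm T}(x^0+t\tilde r).$$

In particular, $w_i^{\mathrm T}r_i>0$. Take $M$ from (a) with $Mr=w$, and put $f(x)=M^{\mathrm T}x-\alpha r$. For large $\alpha$, we have $r^{\mathrm T}f(x)=w^{\mathrm T}x-\alpha\|r\|^2<0$ on $K$. Since $x+r\in K$ whenever $x\in K$, there is no solution. □

In the remaining cases we split the blocks into two groups, $x=(u,y)\in R^l\times R^p$, allowing $l=0$. The group $y$ determines a time $t=\tau(y)$, and $f$ pulls $u$ strongly towards a moving point $c(t)$. The pull must dominate the other components of $f$, yet the constant in (1) must not deteriorate as $t\to\infty$. The next lemma achieves both, however fast $c$ moves.

We will use the identity

$$(v-\bar v)^{\mathrm T}(\alpha v-\bar\alpha\bar v)=\tfrac12(\alpha+\bar\alpha)\|v-\bar v\|^2+\tfrac12(\alpha-\bar\alpha)(\|v\|^2-\|\bar v\|^2), \tag{3}$$

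which holds for all vectors $v,\bar v$ and scalars $\alpha,\bar\alpha$.

**Lemma 3.2.** *Let $a:[0,\infty)\to[1,\infty)$ and $c:[0,\infty)\to R^l$ be locally Lipschitz, and let $b:[0,\infty)\to[1,\infty)$ be bounded on bounded sets. Then there are a $C^1$ function $\lambda\ge1$ with $\lambda'\ge b\lambda$ and a continuous map $F:R^l\times[0,\infty)\to R^l$ such that, with*

$$\omega(t,\bar t)=(t-\bar t)(\lambda(t)-\lambda(\bar t)),$$

*the following hold:*

(a) *$F(u,t)=\lambda(t)a(t)(u-c(t))$ whenever $\|u\|\le b(t)$;*

(b) *$(u-c(t))^{\mathrm T}F(u,t)\ge\lambda(t)a(t)\|u-c(t)\|^2$ for all $u$ and $t$;*

(c) *$(u-\bar u)^{\mathrm T}(F(u,t)-F(\bar u,\bar t))\ge\frac12\|u-\bar u\|^2$ whenever $\|u-\bar u\|^2\ge4\omega(t,\bar t)$.*

**Proof.** Choose a continuous, strictly increasing, unbounded function $S\ge\max\{b,\|c\|\}$. Then choose a continuous nondecreasing function $W\ge b$ such that, almost everywhere,

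$$W\ge2|a'|/a\quad\text{and}\quad W\ge(3S+\|c'\|)^2.$$

Define

$$\theta(t)=\frac1{W(t)}\exp\Bigl(-\int_0^tW(s)\,ds\Bigr),\qquad \frac1{\lambda(t)}=\int_t^\infty\theta(s)\,ds.$$

For $s\ge t$ we have $\theta(s)\le\theta(t)e^{-W(t)(s-t)}$, so $1/\lambda\le\theta/W\le1$. Since $\lambda'=\theta\lambda^2$ and $\theta\le1/W$, it follows that

$$W\lambda\le\lambda'\le\lambda^2/W. \tag{4}$$

Put $A=\lambda a$. By (4), $A'/A$ lies between $\lambda'/(2\lambda)$ and $3\lambda'/(2\lambda)$ almost everywhere. Thus $A$ is increasing, and $A\ge1$. Let

$$T(u)=\min\{t\ge0:S(t)\ge\|u\|\},\qquad F(u,t)=A(\max\{t,T(u)\})\,u-A(t)c(t).$$

Then $F$ is continuous, and $F(u,t)=A(t)(u-c(t))$ when $\|u\|\le S(t)$. This gives (a) and $F(c(t),t)=0$. The coefficient of $u$ in $F(u,t)$ is at least $A(t)$ and is nondecreasing in $\|u\|$. Hence (3) gives

$$(u-\bar u)^{\mathrm T}(F(u,t)-F(\bar u,t))\ge A(t)\|u-\bar u\|^2, \tag{5}$$

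and (b) follows.

For fixed $\bar u$, the map $s\mapsto F(\bar u,s)$ is locally Lipschitz. Its first term is constant for $s\le T(\bar u)$, and $\|\bar u\|\le S(s)$ for $s\ge T(\bar u)$. Therefore, for almost every $s$,

$$\Bigl\|\frac{\partial F}{\partial s}(\bar u,s)\Bigr\|\le2A'S+A\|c'\|\le A\,(3S+\|c'\|)\frac{\lambda'}{\lambda}\le A\sqrt W\,\frac{\lambda'}{\lambda}\le A\sqrt{\lambda'}.$$

Here we used $\lambda'/\lambda\ge1$ and the upper bound in (4).

By symmetry, we may assume $t\ge\bar t$ in (c). Integration and the Cauchy–Schwarz inequality give

$$\|F(\bar u,t)-F(\bar u,\bar t)\|\le A(t)\sqrt{\omega(t,\bar t)}.$$

With (5), this shows that the left side of (c) is at least $A(t)\|u-\bar u\|\bigl(\|u-\bar u\|-\sqrt{\omega(t,\bar t)}\bigr)$, which proves (c). □

**Lemma 3.3.** *Let $F$ and $\omega$ be as in Lemma 3.2. Let $\tau:R^p\to[0,\infty)$ and $g:R^p\to R^p$ be continuous. Suppose that, for some $\kappa>0$ and all $y,\bar y$,*

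$$\max_j\,(y_j-\bar y_j)^{\mathrm T}(g_j(y)-g_j(\bar y))\ge\kappa\bigl(\|y-\bar y\|^2+\omega(\tau(y),\tau(\bar y))\bigr), \tag{6}$$

*where $j$ runs over the blocks of $y$. Then*

$$f(u,y)=\bigl(F(u,\tau(y)),\,g(y)\bigr) \tag{7}$$

*is a uniform P-function.*

**Proof.** Let $\Delta$ be the maximum in (1) for the points $x=(u,y)$ and $\bar x=(\bar u,\bar y)$. If $\|u-\bar u\|^2\le4\omega(\tau(y),\tau(\bar y))$, then (6) gives $\Delta\ge\frac\kappa4\|x-\bar x\|^2$.

Otherwise, Lemma 3.2(c) gives $\Delta\ge\|u-\bar u\|^2/(2m)$, and (6) gives $\Delta\ge\kappa\|y-\bar y\|^2$. Hence $\|x-\bar x\|^2\le(2m+1/\kappa)\Delta$. □

We also need to regularize paths.

**Lemma 3.4.** *Let $\varphi:K\to R$ be lower semicontinuous and tend to infinity along a continuous path in $K$. For every nondecreasing $\beta:[0,\infty)\to R$, there is a locally Lipschitz path $\gamma:[0,\infty)\to K$ with $\varphi(\gamma(t))>\beta(t)$ for all $t$.*

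**Proof.** Let $\tilde\gamma$ be the given path. Choose $s_0<s_1<\cdots$ such that $\varphi(\tilde\gamma(s))>\beta(k+1)$ for $s\ge s_k$. The set $\{x\in K:\varphi(x)>\beta(k+1)\}$ is relatively open in the convex set $K$. It therefore contains every sufficiently fine polygon inscribed in the restriction of $\tilde\gamma$ to $[s_k,s_{k+1}]$. Let $\gamma$ traverse such a polygon, with the same endpoints, during $[k,k+1]$. □

We can now prove the main result.

**Theorem 3.1.** *In the coordinatewise case,* VI$(K,f)$ *has a solution for every uniform P-function $f$ if and only if $K$ has no escape path.*

**Proof.** Sufficiency is Theorem 2.1. Suppose that $K$ has an escape path. We construct a uniform P-function without a solution.

*Step 1: reductions.* By Lemma 3.1(b), we may assume that $0^+K$ is a rectangular cone. If some of its factors equal $R$, then after reordering the coordinates we have $K=K'\times R^k$, where $0^+K'$ has no such factor and $K'$ has an escape path. A counterexample $\tilde f$ for $K'$ gives the counterexample $(\tilde f(x'),x'')$ for $K$.

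Changing the signs of $x_i$ and $f_i$ together preserves (1), solvability and escape paths. We may therefore assume that

$$0^+K=\{(u,y)\in R^l\times R^p:u=0,\ y\ge0\}.$$

Here $p\ge1$, since $K$ is unbounded.

*Step 2: choice of the data.* Put

$$\tau(y)=\max\Bigl\{0,\sum_jy_j\Bigr\},\qquad K_t=\{(u,y)\in K:\tau(y)\le t\}\quad(t\ge0).$$

Each nonempty $K_t$ is closed and convex with recession cone $\{0\}$, and hence compact. Let $\beta(t)=\max\{\|x\|:x\in K_t\}$, with $\beta(t)=0$ if $K_t$ is empty. By Lemma 3.4, there is a locally Lipschitz path $\gamma(t)=(c(t),d(t))$ in $K$ with $\delta(\gamma(t))>\beta(t)$.

Let $\chi(s)=\min\{1,\max\{0,s\}\}$. For $x=(u,y)\in K$ and $t=\tau(y)$, define

$$\Phi(x)=\|u-c(t)\|^2+\sum_j(y_j-d_j(t))\,\chi(y_j-d_j(t)),$$

$$\Psi(x)=\sum_j(|y_j|+2)\,|y_j-d_j(t)|.$$

Both functions are continuous and nonnegative.

We claim that $\Phi>0$ on $K$. If $\Phi(x)=0$, then $u=c(t)$ and $y\le d(t)$. For every $i$, the point $(x_i,\gamma(t)_{-i})$ then belongs to $x+0^+K\subset K$. Hence $\delta(\gamma(t))\le\|x\|\le\beta(t)$, a contradiction.

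It follows that $\Psi/\Phi$ is bounded on each $K_t$. We can thus choose a locally Lipschitz function $a\ge1$ such that

$$a(\tau(y))\,\Phi(x)>\Psi(x)\quad\text{for all }x=(u,y)\in K. \tag{8}$$

Apply Lemma 3.2 to $a$, $c$ and a function $b\ge1$ with $b\ge|a'|+a\|d'\|$ almost everywhere. Define

$$\sigma_j(s,t)=\lambda(t)\bigl(2+a(t)\chi(s-d_j(t))\bigr),\qquad g_j(y)=y_j+\sigma_j(y_j,\tau(y)),$$

and let $f$ be given by (7).

*Step 3: $f$ is a uniform P-function.* The function $\sigma_j$ is nondecreasing in $s$. For fixed $s$ it is locally Lipschitz in $t$, and almost everywhere

$$\frac{\partial\sigma_j}{\partial t}\ge2\lambda'-\lambda(|a'|+a\|d'\|)\ge\lambda'. \tag{9}$$

Let $v=y-\bar y$, $t=\tau(y)$ and $\bar t=\tau(\bar y)$. We may assume $t\ge\bar t$.

If $t=\bar t$, then $\omega(t,\bar t)=0$ and $v_j(g_j(y)-g_j(\bar y))\ge v_j^2$ for every $j$.

If $t>\bar t$, then $\sum_kv_k\ge t-\bar t>0$. The largest component $v_j$ therefore satisfies $v_j\ge(t-\bar t)/p$, and $|v_k|\le pv_j$ for all $k$. By (9) and monotonicity in $s$,

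$$v_j(g_j(y)-g_j(\bar y))\ge v_j\bigl(v_j+\lambda(t)-\lambda(\bar t)\bigr)\ge\frac{\|v\|^2}{p^3}+\frac{\omega(t,\bar t)}p.$$

Thus (6) holds with $\kappa=p^{-3}$, and Lemma 3.3 applies.

*Step 4: there is no solution.* Let $x=(u,y)\in K$ and $t=\tau(y)$. By Lemma 3.2(b), the inequality $\lambda\ge1$ and (8),

$$\begin{aligned}f(x)^{\mathrm T}(x-\gamma(t))&\ge\lambda(t)a(t)\Phi(x)+\sum_j(y_j+2\lambda(t))(y_j-d_j(t))\\&\ge\lambda(t)\bigl(a(t)\Phi(x)-\Psi(x)\bigr)>0.\end{aligned}$$

Since $\gamma(t)\in K$, the point $x$ is not a solution. □

For an arbitrary partition, the same lemmas apply when the time is determined by a single block.

**Theorem 3.2.** (a) *If, for some fixed $i$, the function $\delta_i$ tends to infinity along a continuous path in $K$, then* VI$(K,f)$ *has no solution for some uniform P-function $f$.*

(b) *If $\delta$ is unbounded on $K$, then* VI$(K,f)$ *has an unbounded solution set for some uniform P-function $f$.*

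**Proof.** In (b), choose $i$ such that $\delta_i$ is unbounded. In both parts write $y=x_i$ and $u=x_{-i}$. Once $a$, $b$ and $c$ have been chosen, we take $\lambda$ and $F$ from Lemma 3.2 and put

$$\tau(y)=\|y\|^2,\qquad g(y)=\lambda(\|y\|^2)\,y.$$

By (3), condition (6) holds with $\kappa=1/2$. So (7) defines a uniform P-function $f$.

(a) By Lemma 3.4, there is a locally Lipschitz path $\gamma=(c,d)$ in $K$ with $\delta_i(\gamma(t))>\sqrt t$. For $x=(u,y)\in K$ and $t=\|y\|^2$, put

$$\Phi(x)=\|u-c(t)\|^2,\qquad\Psi(x)=|y^{\mathrm T}(y-d(t))|.$$

We have $\Phi(x)>0$, since $u=c(t)$ would imply $\delta_i(\gamma(t))\le\|y\|=\sqrt t$.

On each nonempty closed set $\{(u,y)\in K:\|y\|^2\le k\}$, the function $\Psi$ is bounded. On the same set, $\Phi$ is continuous and has bounded sublevel sets, so its infimum is positive. We can therefore choose a locally Lipschitz $a\ge1$ satisfying (8). Taking $b=1$, we obtain

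$$f(x)^{\mathrm T}(x-\gamma(t))\ge\lambda(t)\bigl(a(t)\Phi(x)-\Psi(x)\bigr)>0$$

for every $x\in K$. Hence there is no solution.

(b) Take any $(\hat c,\hat y)\in K$ and let $\rho=\delta_i(\hat c,\hat y)$. For $\alpha\ge1$, let $(u^\alpha,y^\alpha)$ minimize $\alpha\|u-\hat c\|^2+\|y\|^2$ over $K$. The minimum is at most $\rho^2$, so $\|y^\alpha\|\le\rho$ and $u^\alpha\to\hat c$ as $\alpha\to\infty$. Every cluster point $y$ of $y^\alpha$ satisfies $(\hat c,y)\in K$. Hence $\|y^\alpha\|\to\rho$.

Since $\rho$ can be arbitrarily large, the optimality conditions give points $x^k=(u^k,y^k)\in K$, vectors $c^k$ and numbers $a_k\ge1$ such that

$$-\bigl(a_k(u^k-c^k),\,y^k\bigr)\in\mathcal N_K(x^k),$$

and such that $t_k=\|y^k\|^2$ increases strictly to infinity. By piecewise linear interpolation, choose $a$, $b$ and $c$ with

$$a(t_k)=a_k,\qquad b(t_k)=1+\|u^k\|,\qquad c(t_k)=c^k.$$

Lemma 3.2(a) gives $f(x^k)=\lambda(t_k)\bigl(a_k(u^k-c^k),\,y^k\bigr)$. Thus every $x^k$ is a solution. □

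A set that is the sum of a compact convex set and a closed convex cone is called Motzkin decomposable [5]. In the coordinatewise case, such sets are exactly what compactness requires, provided the cone is rectangular.

**Corollary 3.1.** *The solution set of* VI$(K,f)$ *is nonempty and compact for every uniform P-function $f$ if and only if $\delta$ is bounded on $K$. In the coordinatewise case, this holds if and only if $K=B+C$ with $B$ compact and convex and $C$ a rectangular cone.*

**Proof.** The first assertion follows from Theorems 2.1 and 3.2(b).

Consider the coordinatewise case. If $K=B+C$ and $x=z+r$ with $z\in B$ and $r\in C$, then $(z_i,x_{-i})=z+(0,r_{-i})\in K$. So $\delta$ is bounded.

Conversely, suppose that $\delta\le\rho$. Enlarge $\rho$ so that it bounds each of the functions $\pm x_i$ that is bounded above on $K$. Let $C$ be the rectangular cone generated by the signed unit vectors $\pm e_i$ for which $\pm x_i$ is unbounded above on $K$.

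By convexity, projecting one coordinate of a point of $K$ onto $[-\rho,\rho]$ gives another point of $K$. Doing this successively for all coordinates except the $i$th shows that each generator $\pm e_i$ of $C$ lies in $0^+K$. Doing it for all coordinates shows that $K\subset B+C$, where $B=K\cap[-\rho,\rho]^n$. Hence $K=B+C$. □

**Corollary 3.2.** *Suppose that $K$ is semialgebraic, or that $n=m=2$. Then the following are equivalent:*

(a) VI$(K,f)$ *has a solution for every uniform P-function $f$;*

(b) *$K$ has no escape path;*

(c) *$\delta$ is bounded on $K$.*

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 2.1. In view of Theorem 3.2(a), it remains to show that an unbounded $\delta_i$ tends to infinity along some path.

If $K$ is semialgebraic, so is $\delta_i$. Definable choice gives a semialgebraic map $\gamma:[0,\infty)\to K$ with $\delta_i(\gamma(t))>t$. Every such map is continuous for large $t$ (see [2, Chapters 3 and 6]).

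If $n=m=2$, then $\delta_i$ is a finite convex function of the other coordinate, which ranges over an interval. If it is unbounded, it tends to infinity at one end of that interval. Take points of $K$ whose other coordinate tends monotonically to that end, and join consecutive points by segments. □

The next example shows that paths are needed in Theorem 3.1, and that the index attaining $\delta$ must be allowed to change along them.

**Example 3.1.** We work in the coordinatewise case. Let $D$ be the closed unit disc, and let $I_k$ be the arc of its boundary with angles in $[1/(k+1),1/k]$. Choose affine functions $\ell_k$ with $\ell_k\ge k$ on $I_k$, such that the caps $D_k=\{u\in D:\ell_k(u)>0\}$ satisfy $D_k\cap D_j=\emptyset$ for $|k-j|\ge2$. It suffices to cut each cap along a chord whose arc is slightly larger than $I_k$. Put

$$h_1=\sup\{0,\ell_1,\ell_3,\dots\},\qquad h_2=\sup\{0,\ell_2,\ell_4,\dots\}.$$

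These functions are convex, lower semicontinuous and finite on $D$.

(i) Let $K=\{(u,y)\in D\times R:y\ge h_1(u)\}\subset R^3$. Then $\delta_1,\delta_2\le1$, while $\delta_3=h_1(u)$ is unbounded. Along an escape path, $u$ would eventually remain in the union of the odd caps. These caps are disjoint and relatively open in $D$, so $u$ would remain in one of them, where $h_1$ is bounded. Thus there is no escape path. Every uniform P-function has a solution on $K$, but some have unbounded solution sets.

(ii) Let $K=\{(u,y_1,y_2)\in D\times R^2:y_1\ge h_1(u),\ y_2\ge h_2(u)\}$. As in (i), no single $\delta_i$ tends to infinity along a path. However, $(u,h_1(u),h_2(u))$ is an escape path as $u$ runs through $I_1,I_2,\dots$. By Theorem 3.1, some uniform P-function has no solution on $K$.

## 4. Positive homogeneity and the recession cone

For Lipschitz maps, and for the homogeneous maps of [16], only the recession cone matters. Both classes are covered by the following condition: for some $\varepsilon>0$,

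$$\max_i\,x_i^{\mathrm T}f_i(x)>\varepsilon\|x\|\,\|f(x)\|\quad\text{for all }x\in K\text{ of sufficiently large norm}. \tag{10}$$

A Lipschitz uniform P-function satisfies (10), as one sees by taking $y=0$ in (1).

In [16, Corollary 2.4], the map $G=f-f(0)$ satisfies $G(x)=\eta(\|x\|)G(x/\|x\|)$ for large $x\in K$, where $\eta(t)\to\infty$. It also satisfies $\max_ir_iG_i(r)>0$ for all unit vectors $r\in0^+K$. Condition (10) follows by compactness, because the cluster points of $x/\|x\|$ as $\|x\|\to\infty$ in $K$ lie in $0^+K$.

**Theorem 4.1.** *The following are equivalent:*

(a) *$0^+K$ is a product set;*

(b) VI$(K,f)$ *has a nonempty compact solution set for every continuous $f$ satisfying (10);*

(c) VI$(K,f)$ *has a solution for every affine uniform P-function $f$.*

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Lemma 3.1(b). To prove that (a) implies (b), we use the usual normalization argument, as in [6,16]. By Lemma 2.1, it suffices to show that $E(f)$ is bounded.

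Suppose that $x^k$ satisfies (2) with parameter $s_k$, and that $\|x^k\|\to\infty$. By (10), $f(x^k)\ne0$ for large $k$. Passing to a subsequence, we may assume that $x^k/\|x^k\|\to r\in0^+K$, that $f(x^k)/\|f(x^k)\|\to q$, and that

$$w^k=\frac{s_kf(x^k)+(1-s_k)x^k}{s_k\|f(x^k)\|+(1-s_k)\|x^k\|}\to w=\alpha q+(1-\alpha)r$$

for some $\alpha\in[0,1]$.

Since $-w^k\in\mathcal N_K(x^k)$, testing with $x^k+v$ gives $w^{\mathrm T}v\ge0$ for every $v\in0^+K$. Testing with a fixed point of $K$ gives $w^{\mathrm T}r\le0$. By (a), each $(r_i,0_{-i})$ lies in $0^+K$. Hence $w_i^{\mathrm T}r_i=0$ for all $i$.

On the other hand, (10) gives an index $i$ with $q_i^{\mathrm T}r_i\ge\varepsilon$. For this index $w_i^{\mathrm T}r_i>0$, a contradiction. □

In particular, Zhao's extension of Moré's homogeneous theorem [16, Corollary 2.4] remains true on $K$ exactly when $0^+K$ is a rectangular cone.

**Remark 4.1.** Let $K=\{x:H(x)\le0\}$, where the components $H_k$ are convex and differentiable. In [16], $K$ is called an extended rectangular set if

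$$\xi_i[\nabla H(x)(x-y)]_i=(x-y)_i[\nabla H(x)^{\mathrm T}\xi]_i$$

for all coordinates $i$, all $x,y\in K$ and all $\xi\ge0$. Taking $\xi=e_k$ gives $(x_i-y_i)\,\partial_iH_k(x)=0$ for $i\ne k$.

Under Slater's condition, $K$ has interior points, so $\nabla H_k(x)$ is a multiple of a coordinate vector for every $x\in K$. The active gradients generate the normal cones. Hence $K$ is an intersection of coordinate half-spaces, that is, a rectangle.

For completeness, we record that uniqueness does not extend beyond product sets.

**Proposition 4.1.** *If $K$ is not a product set, then* VI$(K,f)$ *has at least two solutions for some affine uniform P-function $f$.*

**Proof.** There are $x',x''\in K$ and $i$ such that $z=(x''_i,x'_{-i})\notin K$. Let $\hat z=\Pi_K(z)$ and choose $j$ with $\hat z_j\ne z_j$. One of $x'$ and $x''$, call it $\bar x$, satisfies $\bar x_j=z_j$.

The vectors $v=\hat z-\bar x$ and $w=\hat z-z$ have $v_j=w_j\ne0$. Take $M$ from Lemma 3.1(a) and put $f(x)=M(x-\bar x)$. Then $f(\bar x)=0$ and $-f(\hat z)=z-\hat z\in\mathcal N_K(\hat z)$. So $\bar x$ and $\hat z$ are distinct solutions. □

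Two questions remain open. For blocks of dimension greater than one and arbitrary $K$, the exact condition for solvability lies between those of Theorems 2.1 and 3.2(a); what is it? For a semialgebraic set with an escape path, can the uniform P-function without a solution always be chosen polynomial, as in Example 2.1?
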